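# From Labels to Layers: The Depth of $k,l$-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k,l$-WL framework of Zhou, Wang and Zhang gives IDs to $l$ nodes, runs a Weisfeiler–Leman test, and pools over all choices of the nodes. It interpolates between the plain test, which can need polynomially many rounds, and relational pooling, which needs one. We ask how many rounds $l$ labels save. For the folklore test of fixed dimension $k\ge3$ and $1\le l\le cn/\log n$, we prove that $O(n^{k-1}/l^{k-2})$ rounds recover the full power of the unlabeled test on $n$-node graphs. This bound is optimal up to a polylogarithmic factor. Dimensions one and two, which correspond to ID-MPNN and ID-PPGN, behave differently: they still need $\Theta(n)$ rounds with $cn/\log n$ labels. The upper bound applies a sampling argument to chains of matrix algebras. The lower bound arranges slow parity gadgets along a depth-robust graph.

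## 1 Introduction

A graph neural network (GNN) matches a Weisfeiler–Leman (WL) test only if it has enough layers. The required number was recently determined. For $k\ge2$, the $k$-dimensional folklore test ($k$-FWL) needs $\Theta(n^{k-1})$ rounds in the worst case (Döring & Neuen, 2026; Curticapean et al., 2026; Fürer, 2001).

Zhou, Wang and Zhang (2023) add a second resource to the dimension, namely $l$ labeled nodes. They compare the two resources when the test runs until it is stable. They also observe that when all nodes are labeled, as in relational pooling (Murphy et al., 2019), one round of message passing encodes the whole graph. So the required depth falls from $n^{k-1}$ to $1$ as $l$ grows from $0$ to $n$. This suggests a question that, to our knowledge, has not been studied:

> *How many rounds does the test with $l$ labels need in order to distinguish every pair that the unlabeled test eventually distinguishes?*

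One might expect $l$ labels to cut a long computation into $l$ pieces and save a factor of $l$. We show that this is the right answer only in dimension three. Below it the saving is at most a constant factor, and above it the saving is about $l^{k-2}$.

The paper is organized as follows.

1. Section 4.1 states the trade-off between labels and rounds. It determines the exponent of the depth for every fixed $k$ and every $l=o(n)$.
2. Section 4.2 shows that random labels accelerate $k$-FWL when $k\ge3$.
3. Section 4.3 gives graphs on which no placement of the labels does substantially better.
4. Section 5 discusses the consequences for $k,l$-GNNs.

All proofs are in the appendix.

## 2 Related Work

**Iteration number of the WL test.** Linear lower bounds are due to Fürer (2001) and, with the optimal constant for 1-WL, to Krebs & Verbitsky (2015). Lichter et al. (2019) and Grohe, Lichter & Neuen (2023) bound the number of rounds through chains of matrix algebras. Döring & Neuen (2026) sharpen this to $O(n^{k-1})$ by fixing $k-2$ coordinates. We use their matrix theorem, and add a sampling argument modeled on that of Karger, Klein & Tarjan (1995) for spanning trees.

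Grohe, Lichter, Neuen & Schweitzer (2023) prove a lower bound of $\Omega(n^{k/2})$ by compressing the rows of a grid with different periods. Curticapean et al. (2026) reach $\Omega(n^{k-1})$ with $k-1$ data blocks and a checksum. Our wire gadget uses both ideas. These results concern $l=0$.

Some lower bounds survive an increase of the dimension (Berkholz & Nordström, 2016; de Rezende et al., 2025). Such bounds also tolerate labels, but they weaken as the number of labels grows.

**Labels and subgraph GNNs.** Qian et al. (2022) and Zhou et al. (2023) prove that expressivity grows strictly with $l$. Raßmann et al. (2025) study the related notion of non-reusable pebbles, with an iteration bound that increases with their number. Kiefer & Neuen (2024) bound the number of individualizations needed to identify a graph. These works do not ask how many rounds labels save.

**Circuits inside graphs.** One-way switches for WL go back to Grohe (1999). Ours follows the implication gadget of Arvind et al. (2017), which adds a bit to a copy of itself. Depth-robust graphs originate with Erdős, Graham & Szemerédi (1975).

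## 3 Preliminary

Graphs $G=(V,E,X)$ are undirected and have node features. The dimension $k$ is fixed, and implicit constants may depend on it. Logarithms are binary. Let $\psi_i(\boldsymbol u,z)$ be the tuple $\boldsymbol u$ with its $i$-th entry replaced by $z$.

For $k\ge2$, $k$-FWL first colors each $\boldsymbol u\in V^k$ by its isomorphism type. It then sets
$$c^{t+1}(\boldsymbol u,G)=\Big(c^t(\boldsymbol u,G),\ \{\!\{(c^t(\psi_i(\boldsymbol u,z),G))_{i\in[k]}\mid z\in V\}\!\}\Big).$$
By 1-FWL we mean 1-WL. The graph color $c^t(G)$ is the multiset of tuple colors.

For $\boldsymbol v\in V^l$, the labeled graph $G^{\boldsymbol v}$ gives node $\boldsymbol v_i$ the additional label $i$. The test $k,l$-FWL computes
$$c^t_{k,l}(G)=\{\!\{c^t(G^{\boldsymbol v})\mid \boldsymbol v\in V^l\}\!\}.$$
It is the folklore form of $k+1,l$-WL in Zhou et al. (2023). Their ID-MPNN has $k=1$ and their ID-PPGN has $k=2$.

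**Definition 3.1.** The *depth* $D_k(n,l)$ is the least $t$ such that $c^t_{k,l}(G)\ne c^t_{k,l}(H)$ for all $n$-node graphs $G,H$ that $k$-FWL distinguishes at some round.

## 4 The Depth Hierarchy of $k,l$-WL

### 4.1 The trade-off

**Theorem 4.1.** *For every $k\ge 1$ there is $c>0$ such that the following holds for $1\le l\le cn/\log n$.*

1. *If $k\le2$, then $D_k(n,l)=\Theta(n)$.*
2. *If $k\ge3$, then*
$$\frac{n^{k-1}}{l^{k-2}(\log n)^{O(1)}}\ \le\ D_k(n,l)\ \le\ O\!\left(\frac{n^{k-1}}{l^{k-2}}\right).$$

*Moreover, $D_k(n,l)=n^{1+o(1)}(n/l)^{\max(k-2,0)}$ whenever $1\le l=o(n)$.*

The table shows some values, up to polylogarithmic factors.

| | $l=0$ | $l=\sqrt n$ | $l=cn/\log n$ | $l=n$ |
|---|---|---|---|---|
| $k=1,2$ | $n$ | $n$ | $n$ | $\le1$ |
| $k=3$ | $n^2$ | $n^{3/2}$ | $n$ | $\le1$ |
| $k=4$ | $n^3$ | $n^2$ | $n$ | $\le1$ |

### 4.2 Higher dimensions: acceleration by sampling

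The upper bound is witnessed by a single labeled graph.

**Theorem 4.2.** *Let $k\ge3$ and $1\le l\le n$. Every $n$-node graph $G$ has a tuple $\boldsymbol v\in V^l$ such that $c^r(\cdot,G^{\boldsymbol v})$ refines the stable $k$-FWL coloring of $G$, where*
$$r=O\!\left(\frac{n^{k-1}}{l^{k-2}}\Big(1+\frac{l\log n}{n}\Big)\right).$$

Fixing $k-2$ nodes turns a color class into an $n\times n$ matrix. The labeled test can fix labeled nodes without spending coordinates on them, so it can multiply matrices belonging to different choices of nodes. It can skip a round of the unlabeled test when the matrices of that round are already generated by earlier ones. If nodes are labeled independently with probability $p$, only $O(n/p^{k-2})$ rounds remain in expectation.

### 4.3 All dimensions: delay by depth-robustness

A directed acyclic graph (DAG) is *$(e,L)$-depth-robust* if deleting any $e$ or fewer vertices leaves a directed path on at least $L$ vertices.

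**Theorem 4.3.** *For all $k,b\ge1$ there is $C$ with the following property. Suppose some DAG with at most $N$ vertices and indegree at most $b$ is $((b+1)l,L)$-depth-robust. Then for all integers $m\ge1$ and $n\ge CNm(\log 2m)^C$,*
$$D_k(n,l)\ge Lm^{k-1}-k.$$

We replace each vertex of the DAG by a *wire* with about $m$ nodes, which takes $m^{k-1}$ rounds to cross. Crossing a wire occupies all coordinates of the test, so it cannot be done before the input of the wire is known. Each label disables at most $b+1$ wires. A path of $L$ intact wires remains, and these must be crossed one after another.

## 5 Consequences for $k,l$-GNN

For ID-MPNN and ID-PPGN, labels do not replace layers in the worst case. Even with $cn/\log n$ IDs and injective pooling over all labeled graphs, they need linear depth to match their own base encoders.

For higher-order encoders, $cn/\log n$ IDs bring the depth down to $O(n\log^{k-2}n)$ in every fixed dimension. The tuple in Theorem 4.2 can be sampled without looking at the graph, with success probability at least $1/3$. These are statements about depth. Exact pooling still ranges over $n^l$ labeled graphs.

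## 6 Conclusions

In the worst case, $l$ labels reduce the depth of $k$-FWL by a factor of about $l^{\max(k-2,0)}$. We have not closed the polylogarithmic gap for $k\ge3$, and we have not determined the exponent when $l$ is a constant fraction of $n$.

---

## A Cited results

**Fact A.1** (Döring & Neuen, 2026; see their Section 2.1). Let $L_0\subsetneq\dots\subsetneq L_r$ be subspaces of $\mathbb C^{n\times n}$ that contain $I$ and are closed under conjugate transposition. If $L_{i-1}L_{i-1}\subseteq L_i$ for all $i$, then $r\le5(n-1)$. In particular, 2-FWL stabilizes within $5(n-1)$ rounds.

**Fact A.2.** For all large $N$, there are DAGs of the following kinds with at most $N$ vertices.

1. (Alwen et al., 2017) A $(c_1N/\log N,\,c_2N)$-depth-robust DAG of indegree 2, where $c_1,c_2>0$ are absolute constants.
2. (Schnitger, 1983) For each fixed $\varepsilon>0$, a $(\delta N,N^{1-\varepsilon})$-depth-robust DAG, where $\delta>0$ and the bound on the indegree depend only on $\varepsilon$.

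**Fact A.3** (Cai et al., 1992). In the $(k+1)$-pebble game, Spoiler repeatedly places or moves one of $k+1$ pebbles in one graph, and Duplicator answers in the other. If Spoiler can force a position that is not a partial isomorphism, then $k$-FWL distinguishes the graphs.

## B Proof of the upper bound

### B.1 Notations

Let $k\ge2$ and fix a labeled graph $G^{\boldsymbol v}$. A function or coloring $F$ on $V^j$, $j\le k$, is *$r$-definable* if $F(\boldsymbol u_1,\dots,\boldsymbol u_j)$ depends only on $c^r(\boldsymbol u,G^{\boldsymbol v})$. The update rule gives the following standard closure properties.

- Pointwise operations, and permuting, repeating or adding arguments, cost no round.
- Summing out an argument, or fixing it to a labeled node, costs one round.
- Forming $\sum_zF(B,x,z)F'(B,z,y)$, where $B\in V^{j-2}$, costs one round.

Let $\chi_0,\dots,\chi_M$ be colorings of $V^j$, where $2\le j\le k$, each refining the previous one. In set operations, a tuple stands for its set of entries.

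**Items and costs.** An *item* $e$ consists of a time $t$, a class $X$ of $\chi_t$, and a tuple $B_e\in V^{j-2}$. Its matrix is $M_e(x,y)=\mathbf 1_X(B_e,x,y)$. Order the items by time, breaking ties arbitrarily.

For $U\subseteq V$, let $\mathcal A_{<e}(U)$ be the unital $*$-algebra generated by the matrices of the items before $e$ whose tuples lie in $U$. Define $\mathcal A_t(U)$ in the same way from the items of time at most $t$.

For $U\supseteq B_e$, put
$$L_0=\mathcal A_{<e}(U),\qquad L_1=L_0+\mathbb CM_e+\mathbb CM_e^\top,\qquad L_{i+1}=\operatorname{span}(L_iL_i)\quad(i\ge1).$$
Let $\operatorname{cost}(e,U)$ be the number of strict inclusions in this chain. Products of at most $n^2$ elements of $L_1$ span the algebra that $L_1$ generates, so the cost is $O(\log n)$. If the cost is zero for $U$, it is zero for every superset of $U$. Concatenating the chains of all items inside $U$ and applying Fact A.1 gives
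$$\sum_{e:\,B_e\subseteq U}\operatorname{cost}(e,U)\le5n.\tag{1}$$

**Sampling.** Let $R\subseteq V$ be *$p$-random*, meaning that it contains each node independently with probability $p$. Put $z_e=\operatorname{cost}(e,R\cup B_e)$. This variable is independent of $R\cap B_e$. Hence (1) gives
$$\sum_ep^{|B_e|}\,\mathbb E z_e=\mathbb E\sum_{e:\,B_e\subseteq R}\operatorname{cost}(e,R)\le5n,\tag{2}$$
where $|B_e|$ counts distinct entries.

Call a time $t\ge1$ *active* if $z_e>0$ for some item $e$ of time $t$. By (2), the expected number of active times is at most $5np^{-(j-2)}$. Since zero cost passes to supersets, every inactive $t\ge 1$ satisfies
$$\mathcal A_t(R\cup B)=\mathcal A_{t-1}(R\cup B)\qquad\text{for all }B\in V^{j-2}.\tag{3}$$

**Words.** A *$t$-letter* is a matrix-valued function of $B\in V^{j-2}$ of the form $B\mapsto(\mathbf 1_X(B',x,y))_{x,y}$, or its transpose. Here $X$ is a class of some $\chi_s$ with $s\le t$, and each entry of $B'$ is a specified coordinate of $B$ or a specified node of $R$.

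A *$t$-word* is a product of $t$-letters, possibly empty. The values of the $t$-words at $B$ span $\mathcal A_t(R\cup B)$. We regard words as functions on $V^j$. Define
$$\chi'_t(B)=\big(\operatorname{tr}w(B)\big)_{w\text{ a }t\text{-word}}.$$
These are colorings of $V^{j-2}$, each refining the previous one.

### B.2 Skipping rounds

**Lemma B.1.** *Suppose all nodes of $R$ are labeled.*

1. *If $\chi_t$ is $r$-definable, then all $t$-words and $\chi_t'$ are $(r+O(\log n))$-definable.*
2. *Suppose $\chi'_t$ is $r$-definable and, for every $B$, the values at $B$ of the $r$-definable $t$-words span $\mathcal A_t(R\cup B)$. Then $\chi_t$ is $r$-definable.*

*Proof.* (1) The letters are $(r+k)$-definable, so words of length at most $2^i$ are $(r+k+i)$-definable. As a space of functions on $V^j$, the span of the words of length at most $a$ grows strictly with $a$ until it is stable. Words of length at most $n^j$ therefore span all words. Taking traces costs one more round.

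(2) Let $X$ be a class of $\chi_t$, and let $w_X$ be the letter $B\mapsto(\mathbf 1_X(B,x,y))_{x,y}$. Let $Y$ be a class of $\chi'_t$ and pick $B_0\in Y$. Write $w_X(B_0)=\sum_wa_ww(B_0)$ with $r$-definable $t$-words $w$.

The squared Frobenius norm of $w_X(B)-\sum_wa_ww(B)$ is a fixed linear combination of traces of $t$-words at $B$. It is therefore constant on $Y$, and it vanishes at $B_0$. So $w_X=\sum_wa_ww$ on all of $Y$. Multiplying by $\mathbf 1_Y(B)$ and summing over the classes $Y$ shows that $w_X$ is $r$-definable. ∎

**Lemma B.2.** *Let $0\le j\le k$, and let $\chi_0,\dots,\chi_M$ be successively finer colorings of $V^j$. From $\lfloor j/2\rfloor$ independent $p$-random sets one can construct a partition of $\{0,\dots,M\}$ into intervals with the following properties.*

1. *The expected number of intervals is $O(np^{-\max(j-2,0)})$.*
2. *Suppose the sampled nodes are labeled and $s\le t$ lie in one interval. If $\chi_s$ is $r$-definable, then $\chi_t$ is $(r+O(\log n))$-definable.*

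*Proof.* For $j\le1$ the sequence contains at most $n$ distinct partitions. Take the maximal intervals on which the partition is constant.

For $j\ge2$, sample $R$ and apply induction to $\chi'_0,\dots,\chi'_M$ with fresh random sets. Then start a new interval at every active time. The bound on active times gives the first property.

Suppose $\chi_s$ is definable. By Lemma B.1(1), all $s$-words and $\chi'_s$ are definable $O(\log n)$ rounds later. By induction, $\chi'_t$ is definable after another $O(\log n)$ rounds. By (3), the $s$-words span $\mathcal A_t(R\cup B)$ at every $B$. Now apply Lemma B.1(2). ∎

**Proof of Theorem 4.2.** Let $\chi_t=c^t(\cdot,G)$ be the unlabeled colorings, up to a stable one. Take $j=k$ and $p=l/(3kn)$, and sample $R$. Apply Lemma B.2 to the colorings $\chi'_t$ of $V^{k-2}$. This gives $O(np^{-(k-3)})$ intervals in expectation. Label all sampled nodes.

Say that round $r$ *covers* time $t$ if the hypotheses of Lemma B.1(2) hold. Then $\chi_t$ is $r$-definable, so $\chi_{t+1}$ is $(r+1)$-definable. Also, $\chi_0$ is $0$-definable. We cover the times in increasing order.

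*The first time of an interval.* By Lemmas B.1(1) and B.2, $O(\log n)$ further rounds cover this time. They also make $\chi'_t$ definable for every $t$ in the interval.

*A later inactive time.* By (3), no further round is needed.

*A later active time $t$.* Spend $O(1)$ rounds to make all $t$-letters definable. Then process the items $e$ of time $t$ in order. We maintain that, at every $B$, the span of the definable $t$-words contains $\mathcal A_{<e}(R\cup B)$.

Item $e$ affects only those $B$ with $B_e\subseteq R\cup B$. For these, $M_e$ and $M_e^\top$ are values of letters at $B$, so the span contains $L_1$. Each round takes us from $L_i$ to $L_{i+1}$. Thus $\max_B\operatorname{cost}(e,R\cup B)$ rounds suffice for $e$, with the maximum over the affected $B$.

If $|B_e\setminus R|=k-2$, every affected $B$ satisfies $R\cup B=R\cup B_e$, and the maximum is $z_e$. Otherwise the maximum is $O(z_e\log n)$. The second case is independent of $z_e$ and has probability at most $kp^{|B_e|-(k-3)}$. Indeed, its probability is at most $kp$ when $|B_e|=k-2$, and the bound is at least $1$ otherwise.

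By (2), the expected total number of rounds is
$$O\big(np^{-(k-2)}+np^{-(k-3)}\log n\big).$$
The expected number of sampled nodes is at most $l/3$. By Markov's inequality, with probability at least $1/3$ neither quantity exceeds three times its expectation. Let $\boldsymbol v$ be any $l$-tuple containing the sampled nodes. ∎

**Lemma B.3.** *Let $k\ge2$. Suppose the stable coloring $\chi$ of $G$ is $r$-definable in $G^{\boldsymbol v}$, and $c^{r+1}_{k,l}(G)=c^{r+1}_{k,l}(H)$. Then $k$-FWL does not distinguish $G$ and $H$.*

*Proof.* Choose $\boldsymbol v'$ with $c^{r+1}(G^{\boldsymbol v})=c^{r+1}(H^{\boldsymbol v'})$. Extend $\chi$ to the tuples of $H$ as the same function of the labeled round-$r$ color. The two histograms of $\chi$ agree.

In $G$, the value $\chi(\boldsymbol u)$ determines the unlabeled isomorphism type of $\boldsymbol u$ and the multiset $\{\!\{(\chi(\psi_i(\boldsymbol u,z)))_i\mid z\}\!\}$. It determines them in the same way in $H$, because each tuple of $H$ shares its labeled round-$(r+1)$ color with a tuple of $G$. By induction on $t$, the unlabeled color $c^t$ is the same function of $\chi$ on both graphs. ∎

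## C Proof of the lower bound

### C.1 Parity graphs

We use a form of the CFI construction. A *system* consists of *cells* $w$, each with an $\mathbb F_2$-space $U_w$, and *links*. A link pairs a vector $x\in U_w$ with a vector $x'\in U_{w'}$, where $w\ne w'$.

An *assignment* $\sigma$ gives some cells $w$ a functional $\sigma_w\in U_w^*$. Fix a bit $\beta$ for each link. The assignment *satisfies* a link if $\sigma_w(x)+\sigma_{w'}(x')$ equals its bit.

The graph $G_\beta$ has a node $(w,f)$ with feature $w$ for each cell $w$ and each $f\in U_w^*$. Two nodes are adjacent if their cells are linked and their functionals satisfy all links between these cells. If $\sigma$ satisfies all links inside its domain, then $(w,f)\mapsto(w,f+\sigma_w)$ is a partial isomorphism from $G_0$ to $G_\beta$.

Fix a label tuple $\boldsymbol v$. Call $\sigma$ *valid* if it satisfies all links inside its domain and is zero on the cells that contain labeled nodes.

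**Lemma C.1.** *Let $\rho\ge k$, and let $\Sigma_0\supseteq\dots\supseteq\Sigma_\rho\ni\emptyset$ be families of valid assignments on at most $k$ cells. Suppose that for all $r<\rho$, every $\sigma\in\Sigma_{r+1}$ and every cell $w$, there is a valid extension of $\sigma$ to $w$ whose restrictions to at most $k$ cells all lie in $\Sigma_r$. Then $c^{\rho-k}(G_0^{\boldsymbol v})=c^{\rho-k}(G_\beta^{\boldsymbol v})$.*

*Proof.* We claim that $c^r(\boldsymbol u,G_0^{\boldsymbol v})=c^r(\boldsymbol u+\sigma,G_\beta^{\boldsymbol v})$ whenever $\sigma\in\Sigma_r$ is defined on the cells of $\boldsymbol u$. Validity gives the case $r=0$. For the induction step, shift each cell $w$ by the functional that its extension assigns to it. This bijection of nodes matches the multisets in the update rule. For $k=1$ it also preserves adjacency to $\boldsymbol u$, by validity.

Finally, for each sequence of $k$ cells, extend $\emptyset$ along the sequence to obtain a member of $\Sigma_{\rho-k}$. These shifts together form a color-preserving bijection of $k$-tuples. ∎

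### C.2 The wire

Let $k\ge2$ and $h=k+3$. By Bertrand's postulate, choose distinct primes $p_1,\dots,p_{k-1}$ that exceed $m+4h$ and are $O(m)$. Put
$$q_i=5p_i,\qquad Q=5p_1\cdots p_{k-1},\qquad T=\lfloor Q/2\rfloor,\qquad d=\lceil\log\max_iq_i\rceil.$$

Choose injections $g_i:\mathbb Z_{q_i}\to\mathbb F_2^d$ whose cyclically consecutive values have Hamming distance at most 2. For example, traverse the first $q_i$ words of a Gray code, the even positions upward and then the odd positions downward.

Greedily choose a coloring $\kappa$ of $\mathbb F_2^d$ with at most $(d+1)^{8k}$ colors, such that distinct points at distance at most $8k$ get distinct colors.

For $0\le t\le T$, let $\mu(t)=t$ if $\min(t,T-t)\le h$, and $\mu(t)=*$ otherwise. For $i<k$, define the *tag*
$$\tau_i(t)=\big(i,\ t\bmod5,\ \mu(t),\ \kappa(g_i(t)),\ \kappa(g_i(t+1))\big).$$
Let $W$ be the direct sum of $\mathbb F_2^d$, a space with basis $e_1,\dots,e_k$, and a space with one basis vector $[\tau]$ for each tag. For $i<k$, set
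$$x_i(t)=g_i(t)+[\tau_i(t)],\qquad \delta_i(t)=x_i(t)+x_i(t+1),\qquad \xi_i(t)=e_i+x_i(t).$$
The last row is a checksum: $\xi_k(t)=e_k+\sum_{i<k}x_i(t)$. Thus, for every $t$,
$$\xi_1(t)+\dots+\xi_k(t)=\omega:=e_1+\dots+e_k.$$

**Cells.** For $0\le t<T$, *column* $t$ consists of the $k$ *row cells*
$$U_i(t)=\langle\xi_i(t),\delta_i(t)\rangle\quad(i<k),\qquad U_k(t)=\langle\xi_k(t),\delta_1(t),\dots,\delta_{k-1}(t)\rangle.$$
Row cells with the same list of generators are identified. Because of $\mu$, a cell in a column $t\le h$ or $t\ge T-h$ lies in no other column.

There are also two *ports*: $S=\langle\xi_1(0),\dots,\xi_k(0)\rangle$ in column $-1$, and $Z=\langle\xi_1(T),\dots,\xi_k(T)\rangle$ in column $T$.

**Links.** Each link pairs a vector of $W$ with itself. We link

- $U_i(t)$ with $U_k(t)$ on $\delta_i(t)$, for $i<k$;
- $U_i(t-1)$ with $U_i(t)$ on $\xi_i(t)$, for $i\le k$ and $0\le t\le T$, where $U_i(-1)$ means $S$ and $U_i(T)$ means $Z$.

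**Size.** A cell of row $i<k$ is determined by $t\bmod q_i$, $\mu(t)$ and $\mu(t+1)$. A cell of row $k$ is determined by $\sum_ig_i(t)$, by $k-1$ vectors of weight at most 2, and by $2(k-1)$ tags. So the wire has $O(m(\log2m)^{O(1)})$ cells, each of dimension at most $k$.

For $k=1$, take $T=6$ and $W=\langle e_1\rangle$, with $\xi_1(t)=\omega=e_1$. Use the same cells and links, but make no identifications.

**Cuts and walls.** A *left cut* is a column in $\{0,\dots,k+1\}$, and a *right cut* is a column in $\{T-k-2,\dots,T-1\}$. A *wall* is a set of at most $k$ row cells whose span contains $\omega$. Considering the coordinates $e_i$ shows that a wall has exactly one cell in each row. A wall is *near $S$* if it meets a left cut, and *near $Z$* if it meets a right cut. Put $\Delta=m^{k-1}$.

**Lemma C.2.**

1. *The span of the cells strictly before a cut and the span of the cells strictly after it intersect inside $\langle\omega\rangle$.*
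2. *A wall with cells on both sides of a cut meets that cut.*
3. *There is a function $\lambda$ from walls to nonnegative integers with $\lambda=0$ near $S$, $\lambda\ge\Delta$ near $Z$, and $|\lambda(A)-\lambda(A')|\le1$ whenever $|A\cup A'|\le k+1$.*

*Proof.* For $k=1$, take $\lambda=0$ on columns $0,1,2$ and $\lambda=1$ on columns $3,4,5$. All claims are then immediate. Let $k\ge2$.

Consider a left cut $s$. By inspection of the generators, every vector in the span before $s$ has the form
$$\sum_{i\le k}a_ie_i+\sum_{i<k,\ t\le s}a_{it}x_i(t),\qquad\text{with }\ a_i+a_k=\sum_ta_{it}\ \text{ for } i<k.$$
The tags $\tau_i(t)$ with $t\le s$ are distinct and do not occur after the cut. So a vector in the intersection has all $a_{it}=0$, and hence all $a_i$ equal. Right cuts are symmetric. This proves (1).

Fix one column for each row cell, and let $A=\{U_i(t_i)\}_{i\le k}$ be a wall. A representation of $\omega$ must have the form
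$$\omega=\sum_{i<k}\xi_i(t_i+\epsilon_i)+\Big(e_k+\sum_{i<k}x_i(t_k+\eta_i)\Big),\qquad\epsilon_i,\eta_i\in\{0,1\}.$$
Comparing components gives
$$\tau_i(t_i+\epsilon_i)=\tau_i(t_k+\eta_i)\quad(i<k),\qquad\sum_{i<k}g_i(t_i+\epsilon_i)=\sum_{i<k}g_i(t_k+\eta_i).\tag{4}$$

The number $o_i=\eta_i-\epsilon_i\in\{-1,0,1\}$ is congruent to $t_i-t_k$ modulo 5, so it is determined by $t_i$ and $t_k$. By the Chinese remainder theorem, there is a unique $\theta=\theta(A)\in\mathbb Z_Q$ with $\theta\equiv t_i-o_i\pmod{q_i}$ for all $i<k$. Then $t_i+\epsilon_i\equiv\theta+\eta_i\pmod {q_i}$, and (4) implies
$$\kappa(g_i(\theta+1))=\kappa(g_i(t_k+1)),\qquad\operatorname{dist}\Big(\sum_ig_i(\theta+1),\ \sum_ig_i(t_k+1)\Big)\le4k.\tag{5}$$

Let $A'$ be a wall that differs from $A$ in one row, and put $\theta'=\theta(A')$.

- Suppose the row is $i<k$. Then $\theta\equiv\theta'\pmod{q_j}$ for $j\ne i$. By (5), the points $g_i(\theta+1)$ and $g_i(\theta'+1)$ have the same color and distance at most $8k$. They are therefore equal, so $\theta=\theta'$.
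- Suppose the row is $k$. Then $\theta-\theta'\equiv o_i'-o_i\pmod{q_i}$ for all $i<k$. These integers lie in $[-2,2]$ and agree modulo 5, so they are equal. Hence $\theta$ and $\theta'$ have cyclic distance at most 2.

If $A$ is near $S$, the entries $\mu$ in (4) give $t_k\le k+2$. If $A$ is near $Z$, they give $t_k\ge T-h$. In both cases $\mu(t_k+\eta_i)\ne*$ for all $i$, so $t_i=t_k+o_i$ and $\theta=t_k$. In particular, the columns of $A$ form an interval. A wall with cells on both sides of a cut is near a port, so (2) follows.

Let $\|\theta\|$ be the cyclic distance from $\theta$ to $0$, and put
$$\lambda(A)=\max\big(0,\lceil(\|\theta(A)\|-h)/2\rceil\big).$$
This is $0$ near $S$. Near $Z$ it is at least $T/2-h\ge p_1\cdots p_{k-1}\ge\Delta$. The two cases above give the last claim of (3). ∎

A left cut and a right cut that avoid a set $A$ of cells divide it into three *parts*, which may be empty. An assignment on $A$ is *admissible* if, for some such pair of cuts, it is induced on each part by a single functional on $W$.

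An admissible assignment satisfies the wire's links with bit $0$, and its restrictions are admissible. The *value* of a port or wall is $f(\omega)$, for any functional $f$ that induces the assignment on it. For walls, such an $f$ exists by Lemma C.2(2).

**Lemma C.3.** *Let $\sigma$ be admissible on $A$, where $|A|\le k$, and let $w\notin A$ be a cell of the wire. There is an admissible extension to $w$ with the following properties.*

1. *If $w$ is a port, its value can be prescribed, unless $A$ is a wall near $w$. In that case $w$ can be given the value of $A$.*
2. *Every wall in $A\cup\{w\}$ that contains $w$ has value $0$, or the value of $A$ if $A$ is a wall, or the value of a port in $A$ that it is near.*

*Proof.* There are $k+2$ cuts on each side, so we can choose a pair that avoids $A\cup\{w\}$. We first check that $\sigma$ is induced by a single functional on each of the new parts.

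This is clear if $A$ is a wall. Otherwise, move the old cuts to the new ones, one at a time. A move transfers a set of row cells across the old cut into a neighboring part. The span of these cells does not contain $\omega$. By Lemma C.2(1), it meets the span of that part in $0$. So the two functionals can be combined.

Let $P\subseteq A$ be the part that $w$ joins. Choose $f\in W^*$ inducing $\sigma$ on $P$, and put $\sigma_w=f|_{U_w}$. Unless $P$ contains a port or is a wall, $f(\omega)$ can be chosen freely. In that case take the required value if $w$ is a port, and $0$ otherwise.

If $w$ is a port, then $P$ contains no port, and $P$ can be a wall only if $P=A$ is near $w$. This gives (1). By Lemma C.2(2), every wall containing $w$ lies in $P\cup\{w\}$ and has value $f(\omega)$. If $P$ contains a port, such a wall is near that port. This gives (2). ∎

### C.3 A pair of graphs that labels cannot accelerate

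Let $\Gamma$ be the DAG in Theorem 4.3. Adding isolated vertices if necessary, let its vertices be $u_1,\dots,u_N$. Form $\Gamma^+$ by adding a *leaf* $\hat u_j$ and an arc $u_j\to\hat u_j$ for each $j$.

Every vertex $u$ of $\Gamma^+$ gets its own wire, with ports $S_u$ and $Z_u$. It also gets a *gate* cell $C_u$, whose basis consists of $y_u$ and the symbols $y_{u'}$ for $u'\to u$. Put
$$\alpha_u=\sum_{u'\to u}y_{u'},\qquad\zeta_u=\alpha_u+y_u.$$
Link $C_u$ with $C_{u'}$ on $y_{u'}$ for each $u'\to u$. Link $\alpha_u\in C_u$ with $\omega\in S_u$, and link $\zeta_u\in C_u$ with $\omega\in Z_u$.

Finally, add *summation* cells $K_j=\langle a_{j-1},a_j\rangle$ for $j\in[N]$, where $a_1,\dots,a_{N-1}$ are independent and $a_0=a_N=0$. Link $K_j$ with $K_{j+1}$ on $a_j$. The $j$-th *output link* pairs $a_{j-1}+a_j\in K_j$ with $y_{\hat u_j}\in C_{\hat u_j}$.

Let $G=G_0$, and let $H_j$ be the graph in which only the $j$-th output link has bit $1$. Flipping the value of $a_j$ in both $K_j$ and $K_{j+1}$ is an isomorphism $H_j\cong H_{j+1}$. Put $H=H_1$. For suitable $C$, the graphs have at most $CNm(\log 2m)^C$ nodes. We pad them to $n$ nodes with unlinked cells of dimension zero.

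**Lemma C.4.** *$k$-FWL distinguishes $G$ and $H$.*

*Proof.* We use Fact A.3. Spoiler pebbles only nodes $(w,0)$ of $G$. Duplicator's answers must then satisfy all links between pebbled cells.

Spoiler starts on $K_1$. If $a_1$ has value $0$, the first output link forces $y_{\hat u_1}=1$. Otherwise he walks along the summation cells until $a_{j-1}=1$ and $a_j=0$, which forces $y_{\hat u_j}=1$.

Now suppose he holds a gate $C_u$ with $y_u=1$. If $\alpha_u=1$, he moves to a predecessor's gate with $y_{u'}=1$.

If $\alpha_u=0$, he pebbles $Z_u$, which must have value $1$, and then the $k$ cells of column $T-1$. Suppose he holds column $t$ and the values of the vectors $\xi_i(t+1)$ sum to $1$. By the links on the $\delta_i(t)$, the values of the $\xi_i(t)$ also sum to $1$. With the spare pebble he moves to column $t-1$, one row at a time, preserving these values. He eventually reaches $S_u$ with value $1$. He pebbles $C_u$ again, which now forces $\alpha_u=1$, and moves to a predecessor as before.

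At a source, $\alpha_u$ is the zero vector and cannot have value $1$. Since $\Gamma^+$ is acyclic, Spoiler wins. ∎

**Lemma C.5.** *Let $\rho=L\Delta-1\ge k$. For every sequence of $l$ cells there is $j$ such that $c^{\rho-k}(G^{\boldsymbol v})=c^{\rho-k}(H_j^{\boldsymbol v})$ for all tuples $\boldsymbol v$ with this sequence of cells.*

*Proof.* **A schedule.** Call a vertex of $\Gamma^+$ *hit* if its gate or wire contains a labeled node. Let $Y$ consist of the hit vertices and their immediate predecessors, so $|Y|\le(b+1)l$. In topological order, define
$$\operatorname{in}(u)=\max_{u'\to u}\operatorname{out}(u'),\qquad\operatorname{out}(u)=\begin{cases}0&\text{if }u\in Y\text{ or }u\text{ is a leaf},\\ \operatorname{in}(u)+\Delta&\text{otherwise},\end{cases}$$
where an empty maximum is $0$.

By depth-robustness, $\Gamma-Y$ has a path on $L$ vertices. Let $u_j$ be its last vertex. Then $\operatorname{in}(\hat u_j)\ge L\Delta>\rho$. Also $\hat u_j\notin Y$, since otherwise $u_j\in Y$.

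Let $y^0$ be the valuation of the symbols $y_u$ that is $1$ exactly at $\hat u_j$. A valuation $y$ is *$r$-allowed* if $y_u=y_u^0$ whenever $\operatorname{out}(u)\le r$. For $r\le\rho$, the $r$-allowed valuations have two properties.

- **(V1)** If $r\ge\operatorname{in}(u)$, they all give $\alpha_u=0$. Otherwise both values of $\alpha_u$ occur.
- **(V2)** If $r\ge\max(\operatorname{in}(u),\operatorname{out}(u))$, they all give $\zeta_u=0$. Otherwise both values of $\zeta_u$ occur.

Here we used that $\hat u_j$ is not a predecessor of any vertex and that $\operatorname{in}(\hat u_j)>\rho$.

**The families.** Let $\Sigma_r$ consist of the assignments $\sigma$ on at most $k$ cells that satisfy the following conditions for some $r$-allowed $y$.

- **(a)** On gates, $\sigma$ is given by $y$. Ports $S_u$ and $Z_u$ have values $\alpha_u(y)$ and $\zeta_u(y)$. On summation cells, padding cells and wires of hit vertices, $\sigma$ is zero.
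- **(b)** The restriction of $\sigma$ to each wire is admissible.
- **(c)** If the domain is a wall $A$ in the wire of $u$, then its value is $0$ whenever
$$r\ge\operatorname{in}(u)\quad\text{and}\quad r\ge\min\big(\operatorname{out}(u),\ \operatorname{in}(u)+\lambda(A)\big).\tag{6}$$

Conditions (a) and (b) imply validity for $H_j$, on domains of any size. Indeed, every allowed $y$ agrees with $y^0$ on the leaves and vanishes on the gates of hit vertices. The families decrease with $r$, contain $\emptyset$, and are closed under restriction.

**Extension.** Let $r<\rho$, and let $\sigma\in\Sigma_{r+1}$ have domain $A$ and valuation $y$. Let $w\notin A$. If $w$ is not in a wire, or is in the wire of a hit vertex, extend $\sigma$ as (a) prescribes. Any new wall then has value $0$.

Otherwise $w$ lies in the wire of a vertex $u$ that is not hit. Apply Lemma C.3 to the cells of $A$ in this wire. If $w$ is a port, prescribe the value required by $y$. The only exception arises when $A$ is a wall near $w$. Then we give $w$ the value of $A$. In this case $A$ places no constraint on $y$, so we may choose a new $r$-allowed valuation:

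- Let $w=S_u$. If $r<\operatorname{in}(u)$, then (V1) provides a suitable $y$. Otherwise (6) holds because $\lambda(A)=0$, so $A$ has value $0=\alpha_u(y)$.
- Let $w=Z_u$. If $r<\max(\operatorname{in}(u),\operatorname{out}(u))$, then (V2) provides a suitable $y$. Otherwise (6) holds, so $A$ has value $0=\zeta_u(y)$.

The extension thus satisfies (a) and (b). It remains to show that a new wall $A'\ni w$ satisfying (6) has value $0$. By Lemma C.3(2), there are three cases to check.

- *$A'$ has the value of the wall $A$.* Since $\lambda(A)\le\lambda(A')+1$, the wall $A$ satisfies (6) with $r+1$ in place of $r$. So this value is $0$.
- *$A'$ has the value of $S_u$.* This is $0$ by (V1).
- *$A'$ is near $Z_u$ and has its value.* Then $\operatorname{in}(u)+\lambda(A')\ge\operatorname{in}(u)+\Delta\ge\operatorname{out}(u)$. So (6) gives $r\ge\max(\operatorname{in}(u),\operatorname{out}(u))$, and the value is $0$ by (V2).

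Lemma C.1 completes the proof. ∎

**Proof of Theorem 4.3.** We may assume $L\Delta>k$. For each sequence of $l$ cells, take $j$ from Lemma C.5 and apply a cell-preserving isomorphism $H_j\to H$ to the label tuples with that sequence. Together these maps form a bijection between the label tuples of $G$ and $H$ that preserves graph colors at round $L\Delta-k-1$. So $k,l$-FWL does not distinguish $G$ and $H$ at that round or any earlier one. By Lemma C.4, $k$-FWL eventually distinguishes them. ∎

## D Proof of Theorem 4.1

**Upper bounds.** For $k\ge3$, combine Theorem 4.2 with Lemma B.3. For $k=2$, labeled colors refine unlabeled colors, so Fact A.1 and Lemma B.3 give $O(n)$. For $k=1$, the unlabeled test stabilizes on the disjoint union of two $n$-node graphs within $2n$ rounds, and $c^t_{1,l}(G)$ determines $c^t(G)$.

**Lower bounds for $l\le cn/\log n$.** Apply Theorem 4.3 with Fact A.2(1). Taking $m=1$ and $N=\lfloor n/C\rfloor$ gives $D_k(n,l)=\Omega(n)$ when $c$ is small enough.

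For $k\ge3$, take instead $N=\lceil C'l\log 2l\rceil$. Choose $C'$ large enough that Fact A.2(1) applies, $c_1N/\log N\ge3l$, and $c_2N\ge2k$. For small $c$ we have $CN\le n$. Put
$$m=\max\Big(1,\Big\lfloor\frac{n}{CN(\log 2n)^C}\Big\rfloor\Big).$$
Then
$$D_k(n,l)\ \ge\ \tfrac12c_2Nm^{k-1}\ \ge\ \frac{n^{k-1}}{l^{k-2}(\log n)^{O(1)}}.$$

**The range $cn/\log n<l=o(n)$.** Here the upper bounds are $n(\log n)^{O(1)}$. Fix $\varepsilon>0$ and apply Theorem 4.3 with Fact A.2(2), $m=1$ and $N=\lfloor n/C\rfloor$. Since $l=o(n)$, the robustness hypothesis holds for large $n$, and $D_k(n,l)=\Omega_\varepsilon(n^{1-\varepsilon})$. As $n/l=O(\log n)$ in this range, the last statement of the theorem follows. ∎
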